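# Reviewer Splitting Is Near-Optimal at Almost Every Conference Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference that reviews in several phases, or runs an experiment on its reviewing, must decide which reviewers serve in which stage. Jecmen et al. found that a random split loses little on real data, although it can lose a constant in the worst case. They explained this through two conditions on the similarity matrix. We prove that no condition on the similarities is needed, except at a few conference sizes.

Let papers and reviewers be drawn from an arbitrary population, and double the conference repeatedly. If second-stage papers are chosen uniformly, the suboptimalities of random split, summed over *all* sizes, total at most $3/2$. If selection depends arbitrarily on the paper, a weighted random split has average suboptimality $O(\log\log n/\log n)$ over the sizes up to $n$, and no strategy improves this rate. The same rate holds, in polynomial time, for adaptive reviewing, where papers have hidden quality, reports depend on the reviewers, and the objective includes the final decisions. We also determine the best possible worst-case ratio to the oracle, which is $2\sqrt2-2$ for unit loads.

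## 1 Introduction

Large conferences assign reviewers by maximizing the total similarity between reviewers and papers. When reviewing takes place in stages, some reviewers must be held back before anyone knows where they will be needed. Two settings lead to this problem.

**Motivation 1: Multi-phase reviewing.** Papers that survive a first round receive further reviews [2]. Survival is far from uniformly random: it depends on the paper's topic, its quality and its first reviewers.

**Motivation 2: Experiments on peer review.** A controlled experiment divides the reviewers at random among its conditions. Each condition is then staffed from a smaller pool.

**Problem outline.** Jecmen et al. [1] compared a uniformly random split with an oracle that knows the second-stage papers in advance. In their main experiments, random split attained at least 90% of the oracle's similarity. They gave a matrix on which it loses a constant. They also proved that it does well if the matrix has low rank or admits a good assignment with large loads. Their theory assumes unit loads and uniform selection, and they ask whether some form of random split survives non-uniform selection.

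We give an explanation that applies to every similarity function. Splitting costs about as much as running a somewhat smaller conference. The benefit of growth is bounded, so splitting can be costly at only a few sizes.

**Contributions.**

First, we find the optimal worst-case guarantee for two stages with unit reviewer loads. An efficient split attains it with no information about which papers will advance (Section 4).

Second, for uniform selection, we bound the *total* suboptimality of random split over all doublings of the conference by a constant (Section 5).

Third, we answer the question about non-uniform selection. A weighted random split has total suboptimality $O(\log J)$ over $J$ doublings, and this order is optimal among all strategies (Section 6).

Fourth, and most generally, we prove the same bound for adaptive reviewing with arbitrary objectives on reviewer panels and final decisions. A polynomial-time policy that fixes every reviewer's stage in advance nearly matches the best adaptive policy at almost every size (Section 7).

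## 2 Related Work

The closest work is [1]. Its large-load condition resembles the property that we derive, rather than assume, by averaging over small sub-conferences. Sharper geometric rates than its low-rank bound are known in empirical optimal transport [4], but they also deteriorate with the dimension. Objectives that depend on a whole panel, such as diversity, appear in [2, 3].

For two-stage matching, Feng et al. [5] obtain the optimal adversarial ratio $3/4$ with vertex weights. With general edge weights and a known distribution, the best ratio to the oracle is the prophet bound $1/2$. Pollner et al. [6] obtain $2\sqrt2-2$ against the weaker benchmark of the best online algorithm, given the distribution or samples. Our Theorem 1 has the same constant against the oracle and needs no distribution. It relies on second-stage papers also being first-stage papers.

Turning a comparison with a handicapped optimum into a guarantee for most parameter values is Young's idea of *loose competitiveness* in caching [7]. Chen et al. [8] relate online matching with i.i.d. arrivals to hindsight optima of smaller markets. Their stationarity assumption fails when the second stage is selective. We know of no earlier almost-every-size guarantee for our problem.

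Several of our tools are standard:

- monotonicity of expected optima in the sample size [9];
- fractional matchings built from the marginals of an optimum [10, 11];
- averaging over subsamples [12, 13];
- relaxations of weakly coupled control problems [14], and discretized beliefs [15].

Our rounding lemma is a variant of Kahn's theorem [17]. Its proof adapts the weights of Blikstad et al. [18], and we include it because we need a bound on pairs of outcomes.

## 3 Problem Formulation

A *population* consists of a distribution of reviewer types, a distribution of paper types, and a measurable function of the two types giving a similarity $S_{rp}\in[0,1]$. A conference of size $n$ has $n$ papers and $m=\rho n$ reviewers, all drawn independently. We consider the sizes $n_j=2^jn_0$, where $\rho n_0$ is an integer.

There are $T$ stages. The type of paper $p$ determines the set $\tau(p)\subseteq[T]$ of stages in which it needs reviews. The chairs see the similarities at the outset, but learn whether $t\in\tau(p)$ only when stage $t$ begins. Types may include hidden quality and noise, so selection may be arbitrarily correlated with topic.

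In each stage $t\in\tau(p)$, paper $p$ receives at most $\ell_t$ distinct reviewers. Each reviewer writes at most $\lambda$ reviews in total. Loads are positive integers, and an unfilled slot has similarity zero.

The *oracle* knows every $\tau(p)$ and maximizes total similarity. A *split* puts each reviewer in one stage, and each stage is then solved optimally. A *weighted random split* places the reviewers independently, with reviewer-specific probabilities.

Let $L=\mathbb E\sum_{t\in\tau(p)}\ell_t>0$. The *value* of a strategy is its expected total similarity divided by $Ln$. Write $a_n\in[0,1]$ for the oracle's value. The *suboptimality* $\Delta(n)\ge0$ of a strategy is $a_n$ minus its value.

We use the following observation twice.

**Lemma 1.** *Let $u_j\in[0,1]$ and $v_j\ge0$. If $v_j\ge u_{j-D}-\varepsilon$ for all $j>D$, then $\sum_{j=1}^J(u_j-v_j)\le D+J\varepsilon$.*

*Proof.* At most $D$ terms remain in $\sum_{j\le J}u_j-\sum_{D<j\le J}u_{j-D}$. ∎

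## 4 The Worst Case

We begin with a single arbitrary matrix. In this section there are two stages, $\lambda=1$, and paper loads must be met exactly. All papers are in stage one, a set $\mathcal P_2$ of $\beta n$ papers is also in stage two, and $m\ge(\ell_1+\beta\ell_2)n$. Define
$$c^*=\frac{2}{1+\sqrt{1+\ell_2/\ell_1}} .$$

**Theorem 1.**

*(a) For every similarity matrix, one can sample in polynomial time a split whose expected similarity is at least $c^*$ times the oracle's, for every fixed $\mathcal P_2$.*

*(b) No larger constant holds for all instances, even if $\mathcal P_2$ has a known distribution.*

*Proof sketch.* We reserve particular reviewers for particular papers. A paper that advances with probability $z$ then keeps a fraction $(\ell_1+\ell_2z^2)/(\ell_1+\ell_2z)\ge c^*$ of its oracle similarity. The minimax theorem removes the need to know $z$. ∎

Appendix A.1 gives the proof. For equal paper loads, $c^*=2\sqrt2-2\approx0.83$, so every strategy sometimes loses about 17%. We next show that losses of this order cannot persist as a conference grows.

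## 5 Uniform Selection: Random Split

Suppose that all paper loads equal $\ell$. Suppose also that the nonempty sets $\tau(p)$ are chosen by design, independently of all types. Let $N=\sum_p|\tau(p)|$, so that $Ln=\ell N$, and let stage $t$ contain exactly $q_tN$ papers. *Random split* partitions the reviewers uniformly into groups of sizes $q_tm$. The numbers $q_t>0$ and $N/n$ are the same at all sizes, and all counts are integers.

**Theorem 2.** *For every population, random split satisfies*
$$\sum_{j=1}^\infty\Delta(n_j)\le\sum_{t=1}^Tq_t\left\lceil\log_2\frac1{q_t}\right\rceil .$$
*For two stages the right side is at most $3/2$. For two equal stages it is $1$, and this constant cannot be lowered.*

*Proof sketch.* Reviewing one paper twice is, on average, no more valuable than reviewing two independent papers. Hence the oracle is bounded by a single-stage conference with $N$ papers. Each stage of random split is a smaller conference of that kind, and the differences telescope. ∎

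Appendix A.2 gives the proof. The model of [1] has $q_1=1/(1+\beta)$ and $q_2=\beta/(1+\beta)$. In that model, at most $3/(2\varepsilon)$ of the infinitely many sizes have suboptimality $\varepsilon$ or more, whatever the similarity function.

## 6 Arbitrary Selection: Weighted Random Split

If papers on one topic advance more often, a uniform split saves too few experts on that topic, however large the conference. The right weights can be learned without a model of selection.

Assume access to $n$ past papers from the same population, with their sets $\tau(p)$ and their similarities to the current reviewers. Fix a size $k\le n$. The *rehearsal split* treats each reviewer $r$ independently as follows.

1. Draw $k$ past papers uniformly. Draw $\rho k$ current reviewers uniformly, subject to including $r$.
2. Shuffle the papers and compute an oracle assignment for this small conference, using a fixed tie-breaking rule.
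3. If $r$ writes $w_t$ reviews in stage $t$, put $r$ in stage $t$ with probability $w_t/\lambda$. With the remaining probability, put $r$ in stage one.

### 6.1 Theoretical Bounds

Let $\gamma=\max\{1,\rho\lambda/L\}$, which measures reviewing capacity relative to demand.

**Theorem 3.** *For every population, the rehearsal split has value at least*
$$a_k-\tfrac32\sqrt{\gamma Tk/n}.$$
*Given $J$, take $n/k=2^D$ with $D=\lceil\log_2(\gamma TJ^2)\rceil$, and use any split at the first $D$ sizes. Then*
$$\sum_{j=1}^J\Delta(n_j)\le\log_2(\gamma TJ^2)+3 .$$

*Proof sketch.* Average the oracle over small conferences. In the resulting fractional assignment, no paper puts weight above $k/n$ on any reviewer in any stage. Loads therefore fluctuate little when the split and the new papers are drawn. ∎

Appendix A.3 gives the proof. Unlike Theorem 2, this bound grows with $J$. The growth is unavoidable.

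**Theorem 4.** *For every sufficiently large $J$ there is a two-stage population with the following properties. All loads are $1$, $\rho=2$, $n_0=1$, and every paper is in stage one. Every strategy that makes its first-stage assignment before learning which papers advance satisfies*
$$\sum_{j=1}^J\Delta(n_j)\ge\frac{\log_2J}{100},$$
*even if it knows the population.*

*Proof sketch.* A small family of papers has experts who are also valuable in stage one. The oracle saves exactly those it will need. Without foresight, saving them does not pay until the conference is much larger. We use many families, each critical over its own range of sizes. ∎

Appendix A.4 gives the proof.

### 6.2 Interpretation of Results

There are about $\log_2n$ sizes up to $n$. The best achievable average suboptimality over these sizes, in the worst case over populations, is therefore $\Theta(\log\log n/\log n)$. The rehearsal split attains this rate without seeing the current submissions, so reviewers can be told their stage before the submission deadline.

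## 7 Adaptive Reviewing

So far, selection has not depended on who reviews a paper, and the objective has been similarity. We now remove both restrictions.

Types are now visible, and each paper has a *hidden state* in a finite set $\Omega$, with an initial law determined by its type. In each stage the paper receives a *panel* of at most $\ell$ reviewers, possibly empty. This produces a reward, a new hidden state, and an observed report from a finite set. Their joint law is any known function of the stage, the hidden state, and the types of the paper and panel. Papers evolve independently given their panels.

After stage $T$, a decision from a finite set earns a last reward, which may depend on the type and hidden state. All rewards lie in $[0,1]$. A *policy* chooses panels and decisions using all earlier reports, subject to the reviewer load $\lambda$. Its value is its expected total reward divided by $(T+1)n$.

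A *plan* for one paper is a randomized rule that chooses its panels and decision from its own history of panels and reports. The *relaxation* chooses one plan per paper to maximize value, requiring only that each reviewer's expected load be at most $\lambda$. Let $\bar a_n$ be its optimum, averaged over types.

Every policy has value at most $\bar a_n$, because it induces a plan for each paper: simulate all the other papers.

The relaxation also bounds the oracle of Section 3, after a change of normalization. Take $\tau(p)$ as the hidden state, and reveal before each stage $t$ whether $t\in\tau(p)$. If so, draw the panel from the oracle's conditional law given that event and the visible types. This preserves expected similarities and expected loads.

### 7.1 Theoretical Bounds

Running time below counts arithmetic operations.

**Theorem 5.** *Fix $T,\ell,\lambda,\rho$ and $|\Omega|$. There are constants $K,c>0$ such that, for every population and all sizes $k\le n$, a polynomial-time policy has value at least*
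$$\bar a_k-K(k/n)^c .$$
*The policy draws a weighted random split before reviewing starts, and uses each reviewer only in that reviewer's stage. For every $J$, a suitable choice of $n/k$ gives values $v_j$ at the sizes $n_j$ with*
$$\sum_{j=1}^J(\bar a_{n_j}-v_j)\le c^{-1}\log_2J+K+1 .$$

*Proof sketch.* Averaging over sub-conferences makes each plan unlikely to use any given reviewer. This is not enough, since an early panel may determine a later one. We therefore make the plan forget its history at every stage and resample one that gives nearly the same posterior. Its choices are then spread out even conditionally on the past. Such plans can be run together, under hard loads and a random split, with few failures. ∎

Appendix A.5 gives the proof. By Theorem 4, the order $\log J$ is optimal against this benchmark.

### 7.2 Interpretation of Results

For example, the hidden state may be a paper's true quality, the reports may be scores whose noise depends on expertise, and the reward may be a correct accept or reject decision. At almost every size, fixing the reviewers' phases in advance then costs only a vanishing amount of decision accuracy. The bound is independent of the number of topics and of how reviewers and papers interact.

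## 8 Conclusion

Reviewer splitting is nearly free, at almost every size, for every population. This remains true when selection is non-uniform and when reviewing is adaptive.

Our results have limitations. They do not identify the exceptional sizes, and the average loss decays slowly, as Theorem 4 shows it must. Outside Section 4, unfilled slots are allowed. The constants in Theorem 5 are poor, and that theorem requires a known model of the reports. We have not tested the rehearsal split on conference data. Learning the adaptive policy from past reviews is a natural next problem.

## References

[1] S. Jecmen, H. Zhang, R. Liu, F. Fang, V. Conitzer, N. B. Shah. Near-optimal reviewer splitting in two-phase paper reviewing and conference experiment design. arXiv:2108.06371, 2021.

[2] K. Leyton-Brown et al. Matching papers and reviewers at large conferences. arXiv:2202.12273, 2022.

[3] M. Cui, C. Dai, Y. E. Xu, F. Fang. A unified framework for scalable and robust paper assignment. arXiv:2601.14402, 2026.

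[4] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181, 2021.

[5] Y. Feng, R. Niazadeh, A. Saberi. Two-stage stochastic matching with application to ride hailing. SODA, 2021.

[6] T. Pollner, A. Saberi, A. Wikum. Optimal rounding for two-stage bipartite matching. arXiv:2510.20153, 2025.

[7] N. E. Young. On-line file caching. *Algorithmica*, 2002.

[8] Y. Chen, Y. Kanoria, A. Kumar, W. Zhang. Feature-based dynamic matching. EC, 2023.

[9] W.-K. Mak, D. P. Morton, R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 1999.

[10] V. H. Manshadi, S. Oveis Gharan, A. Saberi. Online stochastic matching: online actions based on offline statistics. arXiv:1007.1673, 2010.

[11] S. Ahmadian, E. Cohen, M. Roghani. Locally sparsified, globally near-optimal: matching under independent vertex arrivals. arXiv:2609.27161, 2026.

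[12] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[13] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

[14] D. Adelman, A. J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 2008.

[15] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.

[16] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

[17] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 1996.

[18] J. Blikstad, O. Svensson, R. Vintan, D. Wajc. Online edge coloring is (nearly) as easy as offline. arXiv:2402.18339, 2024.

# Appendices

## A Proofs

We use three standard facts.

- Bipartite assignment polytopes with integer bounds have integral vertices.
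- For any square-integrable $Y$, we have $\mathbb E(Y-\mathbb EY)^+\le\frac12\sqrt{\operatorname{Var}Y}$.
- If nonnegative weights violate upper bounds on some of their partial sums, they can be made feasible by removing total weight at most the sum of the excesses. We call this *trimming*.

### A.1 Proof of Theorem 1

**(a)** Let $\mathcal K$ be the integral polytope of pairs $(A,B)$ of nonnegative matrices satisfying
$$\sum_rA_{rp}=\ell_1,\qquad\sum_rB_{rp}\le\ell_2,\qquad\sum_p(A_{rp}+B_{rp})\le1 .$$
For $(A,B),(A',B')\in\mathcal K$, put $z_p=\sum_rB'_{rp}/\ell_2$ and
$$F=\sum_{r,p}S_{rp}(A_{rp}+z_pB_{rp})-c^*\sum_{r,p}S_{rp}(A'_{rp}+B'_{rp}).$$
This function is affine in each pair.

Given $(A',B')$, let $A$ take the $\ell_1$ units of highest similarity from each column of $A'+B'$, and let $B$ take the rest. Then $(A,B)\in\mathcal K$. Moreover, $B$ holds at most a fraction $\ell_2z_p/(\ell_1+\ell_2z_p)$ of the similarity in column $p$. The first sum in $F$ thus retains at least a fraction $(\ell_1+\ell_2z_p^2)/(\ell_1+\ell_2z_p)$ of that column's similarity. Since
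$$\ell_1+\ell_2z^2-c^*(\ell_1+\ell_2z)=\ell_2(z-c^*/2)^2,\tag{1}$$
this choice gives $F\ge0$.

By the minimax theorem, a single $(A,B)$ has $F\ge0$ against all $(A',B')$. Dualizing the inner minimization gives a linear program that finds it. Sample a vertex of $\mathcal K$ with mean $(A,B)$. Use its first matrix in stage one, and save all other reviewers.

In stage two, give each paper of $\mathcal P_2$ its reviewers from the second matrix. Enough reviewers remain to fill all other slots. Now take $(A',B')$ to be the oracle assignment for $\mathcal P_2$. Then $z$ is the indicator of $\mathcal P_2$, and $F\ge0$ gives the guarantee.

**(b)** Take a rational $z\in(0,1)$ and an integer $M$ for which the counts below are integers. Give each of $M$ papers its own $\ell_1+\ell_2$ reviewers of similarity $1$. Add $M\ell_2(1-z)/\ell_1$ further papers, and set all other similarities to $0$. Let $\mathcal P_2$ be a uniform subset of size $zM$ of the first $M$ papers.

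The oracle obtains $(\ell_1+\ell_2z)M$. Any first-stage assignment leaves exactly $\ell_2zM$ reviewers, each of whom is useful with probability $z$. So any split obtains at most $(\ell_1+\ell_2z^2)M$ in expectation. By (1), the ratio tends to $c^*$ as $z\to c^*/2$. ∎

### A.2 Proof of Theorem 2

Whenever $im/N$ is an integer, consider a single-stage conference with $i$ papers and $im/N$ reviewers. Let $b(i)\in[0,1]$ be its expected optimal similarity divided by $\ell i$.

**The function $b$ is nondecreasing.** Let $i<i'$ and $\theta=i/i'$. In the larger conference, draw uniform $\theta$-fractions of the papers and reviewers, and solve this sub-conference. Take the expected assignment matrix and divide it by $\theta$. The result satisfies the loads, has entries at most $\theta$, and has expected value $b(i)$. Integrality gives $b(i')\ge b(i)$.

**The oracle has value at most $b(N)$.** Add independent papers until there are $N$. For $z\in\mathbb R_+^N$, define
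$$\Phi(z)=\max\Big\{\sum_{r,p}S_{rp}x_{rp}:\ 0\le x_{rp}\le z_p,\ \sum_rx_{rp}\le\ell z_p,\ \sum_px_{rp}\le\lambda\Big\}.$$
This function is concave. Let $z_p=|\tau(p)|$ for the original papers and $z_p=0$ for the added ones. Summing the oracle's assignment matrices over the stages shows that its total similarity is at most $\Phi(z)$.

The vector $z$ is independent of the types, so permuting its coordinates preserves $\mathbb E\Phi(z)$. The average of its permutations is the all-ones vector. By concavity and integrality, $\mathbb E\Phi(z)\le\mathbb E\Phi(\mathbf 1)=\ell Nb(N)$.

**Summing over sizes.** Let $N_j$ be the value of $N$ at size $n_j$. Random split has value $\sum_tq_tb(q_tN_j)$, so
$$\Delta(n_j)\le\sum_tq_t\big[b(N_j)-b(q_tN_j)\big].$$
Each point lies in at most $\lceil\log_2(1/q_t)\rceil$ of the intervals $(q_tN_j,N_j]$. The increments of $b$ total at most $1$, which proves the bound.

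For two stages with $q_2\le1/2$, put $d=\lceil\log_2(1/q_2)\rceil-1$. The bound equals $1+dq_2\le1+d2^{-d}\le3/2$.

For sharpness, put each paper in exactly one of two equal stages. The oracle's value is then $b(N)$, and the sum equals $\lim_i b(i)-b(n_0)$. Take unit loads, $\rho=1$, and $M$ equally likely topics, with similarity $1$ within a topic and $0$ otherwise. Then $\lim_i b(i)=1$ and $b(n_0)\le n_0/M$. Let $M\to\infty$. ∎

### A.3 Proof of Theorem 3

Let $\theta=k/n$ and condition on the reviewers.

For a paper $p$, form a small conference from $p$, another $k-1$ fresh papers, and a uniform set $U$ of $\theta m$ reviewers. Solve it as in the rehearsal. Let $x_{rt}(p)$ be the probability, given the type of $p$, that $r$ reviews $p$ in stage $t$. Then
$$x_{rt}(p)\le\theta,\qquad\sum_rx_{rt}(p)\le\ell_t\,\mathbf 1[t\in\tau(p)].$$
By symmetry among the papers, $w_{rt}:=n\,\mathbb Ex_{rt}(p)$ is the expected stage-$t$ load of $r$ in the small conference, given $r\in U$. Hence $\sum_tw_{rt}\le\lambda$ and $\sum_{r,t}w_{rt}\le Ln$. By the same symmetry, the weights $x_{rt}(p)$ on the $n$ current papers have expected total similarity $Lna_k$, after averaging over reviewers.

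Put $e_{rt}=\sqrt{\theta\lambda w_{rt}}$ and $E=Ln\sqrt{\gamma T\theta}$. Cauchy–Schwarz gives
$$\sum_{r,t}e_{rt}\le\sqrt{mT\cdot\theta\lambda Ln}\le E .$$

**An ideal split.** Independently put each $r$ in stage $t$ with probability $\sigma_{rt}=w_{rt}/\lambda$, and leave $r$ idle with the remaining probability. Let $\xi_{rt}$ be the indicator of stage $t$.

Discard each pair $(r,t)$ with $\sigma_{rt}<\theta$. This loses expected weight $w_{rt}\le e_{rt}$. For the retained pairs, define
$$X^t_{rp}=\xi_{rt}x_{rt}(p)/\sigma_{rt}\in[0,1].$$
Its mean over $\xi$ is $x_{rt}(p)$.

The expected excess at a retained pair $(r,t)$ is
$$\mathbb E\Big(\sum_pX^t_{rp}-\lambda\Big)^+=\mathbb E\Big(\sum_px_{rt}(p)-w_{rt}\Big)^+\le\tfrac12\sqrt{\theta w_{rt}}\le\tfrac12e_{rt}.$$

Given the type of $p$, the sum $\sum_rX^t_{rp}$ has mean at most $\ell_t$. Its variance is $V_{pt}\le\theta\sum_rx_{rt}(p)/\sigma_{rt}$, where the sum is over retained pairs. Thus $\mathbb E\sum_{p,t}V_{pt}\le\theta\lambda mT$. Also, $V_{pt}=0$ unless $t\in\tau(p)$, which holds for at most $Ln$ pairs $(p,t)$ in expectation. By Cauchy–Schwarz, the total expected excess at papers is at most
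$$\tfrac12\,\mathbb E\sum_{p,t}\sqrt{V_{pt}}\le E/2 .$$
Trim $X$, and replace it in each stage by an integral assignment with at least the same similarity and support contained in that of $X$.

**The actual split.** Given the past papers, let $\hat w_{rt}$ be the expected stage-$t$ load of $r$ in its rehearsal. This is a U-statistic of order $k$ on $n$ samples, with mean $w_{rt}$ and a kernel taking values in $[0,\lambda]$. The variance of such a statistic is at most $k/n$ times the variance of its kernel [13]. So $\operatorname{Var}\hat w_{rt}\le e_{rt}^2$.

Given the past papers, couple each reviewer's ideal and actual draws maximally, independently across reviewers. The probability that the ideal stage is $t$ but the actual stage is not is at most
$$\mathbb E(w_{rt}-\hat w_{rt})^+/\lambda\le e_{rt}/(2\lambda).$$
Deleting the reviews of such reviewers costs at most $e_{rt}/2$ in expectation for each retained pair.

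The total loss is at most $\sum_{r,t}e_{rt}+E/2\le3E/2$. Dividing by $Ln$ proves the first claim. The second follows from Lemma 1 with $\varepsilon=3/(2J)$. ∎

### A.4 Proof of Theorem 4

Let $h$ be the largest integer with $9h2^{4h}\le J$, and put $G=2^{4h}$. There are $G$ disjoint families of topics, and family $g$ has $G^{2g}$ topics. A *random topic* is a uniform topic from a uniform family. The population is as follows.

- With probability $3/4$, a paper is *general* and never advances. Otherwise it has a random topic, and it advances by an independent coin of probability $1/4$.
- With probability $1/4$, a reviewer is *senior* and holds an independent uniform topic from every family. Otherwise the reviewer is *junior* and holds one random topic.
- Similarity is $1$ if the reviewer holds the paper's topic, $1/2$ between a senior and a general paper, and $0$ otherwise.

Thus $L=17/16$. We allow the strategy to see everything except the coins.

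Fix $g\in[G]$ and $n=sG^{2g}$, where $s=2^i$ and $h\le i<3h$. These are $2hG$ distinct sizes, all at most $2^J$. All $o(\cdot)$ terms below are uniform in $g$ and $i$ as $G\to\infty$.

Call a paper of family $g$ *clean* if no other paper has its topic, no junior holds its topic, and at least two seniors do. The first two conditions fail with probability $O(s/G)=o(1)$. The number of seniors holding the topic is binomial with mean $s/2\to\infty$. Hence the number $N_c$ of clean papers has mean $(1-o(1))n/(4G)$, and family $g$ has $o(n/G)$ other papers in expectation.

The expected number of papers in later families that have any reviewer of positive similarity is at most $n\cdot2s/G^2=o(n/G)$.

Let $N_s$ be the number of seniors, and let $N_<$ be the number of reviews demanded by earlier families.

**The oracle.** For a topic in family $g'<g$, let $\mu=n/G^{2g'+1}$. Its demand minus its number of juniors has mean $-19\mu/16$ and variance at most $5\mu/2$. The inequality $(u-d)^+\le u^2/(4d)$ bounds its expected shortage by $1$. There are at most $2G^{2g-2}=o(n/G)$ such topics. So juniors can supply all but $o(n/G)$ of the $N_<$ reviews, in expectation.

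Distinct clean papers have disjoint sets of seniors, so all their reviews can have similarity $1$. Send the remaining seniors to general papers. The mean numbers of seniors and general papers are $n/2$ and $3n/4$, so the same inequality leaves $O(1)$ seniors idle in expectation. The oracle therefore obtains at least
$$\mathbb E\big[N_<+\tfrac12N_s+\tfrac12\cdot\tfrac54N_c\big]-o(n/G).$$

**Any strategy.** Earlier families contribute at most $N_<$. Up to $o(n/G)$, all other similarity comes from seniors reviewing general or clean papers.

A senior unused in stage one holds the topic of at most one clean paper, and so contributes at most $1/4$ in expectation. A senior used in stage one contributes at most $1/2$, unless assigned to one of the $N_c$ clean papers. The strategy therefore obtains at most
$$\mathbb E\big[N_<+\tfrac12N_s+\tfrac12N_c\big]+o(n/G).$$

The gap is at least $(1-o(1))n/(32G)$, so $\Delta(n)\ge1/(40G)$ for large $G$. Summing over the $2hG$ sizes gives $h/20$. Since $h=(1/4-o(1))\log_2J$, the theorem follows. ∎

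### A.5 Proof of Theorem 5

Throughout, implicit constants depend only on $T,\ell,\lambda,\rho$ and $|\Omega|$. By enlarging $K$, we may assume that $\theta=k/n$ is sufficiently small. For a function $f$ on panels, write
$$f(r)=\sum_{C\ni r}f(C),\qquad f(r,r')=\sum_{C\ni r,r'}f(C)\quad(r\ne r').$$

Fix all types. Describe the plan of paper $p$ by the conditional probability $\pi_{pt}(C\mid H)$ of choosing panel $C$ in stage $t$ after history $H$, together with its decision rule. Let $x_{pt}(C)$ be the unconditional probability. Call a family of plans *$\phi$-spread* if, for all indices,
$$\pi_{pt}(r\mid H)\le\phi,\qquad\sum_{p,t}x_{pt}(r)\le\lambda,\qquad\sum_px_{pt}(r,r')\le\lambda\phi.\tag{2}$$

**Lemma 2.** *The best $\sqrt\theta$-spread family has value at least $\bar a_k-O(\theta^{1/(2|\Omega|+2)})$, on average over types.*

**Lemma 3.** *There is a constant $c'>0$ such that any $\phi$-spread family can be converted efficiently into a policy that uses a weighted random split and loses value $O(\phi^{c'})$.*

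To compute the best spread family, use the sequence form [16]. It has one variable for each history followed by an action, equal to the product of the plan's action probabilities along that sequence. The value and all constraints in (2) are linear in these variables. There are polynomially many variables, since $T$ and $\ell$ are fixed.

Lemmas 2 and 3 now give the first claim of the theorem. The second follows from Lemma 1 with $n/k=2^D$ and $D=\lceil c^{-1}\log_2J\rceil$. It remains to prove the two lemmas.

#### A.5.1 Proof of Lemma 2

**Averaging.** Give paper $p$ the following plan. Draw a uniform set of $k$ papers containing $p$ and a uniform set $U$ of $\theta m$ reviewers. Then follow the plan of $p$ in an optimal relaxation of this sub-conference.

Averaged over types, these plans have value $\bar a_k$. Conditioning on the presence of $p$ multiplies probabilities by $1/\theta$, while $\Pr[r\in U]=\theta$ and $\Pr[r,r'\in U]\le\theta^2$. Hence
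$$x_{pt}(r)\le\theta,\qquad\sum_{p,t}x_{pt}(r)\le\lambda,\qquad\sum_px_{pt}(r,r')\le\lambda\theta.\tag{3}$$

**Forgetting.** Fix $p$ and put $\alpha=\theta^{1/(2|\Omega|+2)}$. Partition the distributions on $\Omega$ into $O(\alpha^{-|\Omega|})$ cells of total variation diameter at most $\alpha$. Let $P_t$ be the joint law of the hidden state and the history at the start of stage $t$ under the averaged plan. The *cell* of a history is the cell containing its posterior under $P_t$.

The new plan keeps a virtual history. At the start of stage $t$, it replaces this history by a fresh one drawn from $P_t$, conditioned on lying in the same cell. It then acts as the averaged plan would on the new history, and appends the panel and the real report. The final decision is also based on the virtual history. A history of probability zero is left unchanged and is regarded as lying in a cell of probability zero.

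Applied to $P_t$, the replacement preserves the law of the history. Given the new history, the law of the hidden state is an average of posteriors from the same cell. So the replacement changes $P_t$ by at most $\alpha$ in total variation.

Markov kernels do not increase total variation distance. By induction, the hidden state and virtual history after the $t$-th replacement have law within $t\alpha$ of $P_t$. The expected reward therefore changes by $O(\alpha)$, and the new panel law $x'_{pt}$ is within $T\alpha$ of $x_{pt}$.

**Quitting.** To *quit* means to use only empty panels from then on. We add two rules.

1. Quit if the current cell has $P_t$-probability below $\sqrt\theta$.
2. After drawing panel $C$, quit instead of using it with probability $(1-x_{pt}(C)/x'_{pt}(C))^+$.

The probability of ever quitting is $O(\alpha^{-|\Omega|}\sqrt\theta+\alpha)=O(\alpha)$.

Each nonempty panel now has probability at most $x_{pt}(C)$, so the last two bounds in (3) persist. Given everything before the replacement, the next panel contains $r$ with probability at most $x_{pt}(r)/\sqrt\theta\le\sqrt\theta$. The same bound then holds given the real history. The resulting family is $\sqrt\theta$-spread. ∎

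#### A.5.2 Proof of Lemma 3

We use the following rounding lemma, proved in A.5.3. In it, receiving the empty panel is distinct from receiving no panel.

**Lemma 4.** *Let $\varepsilon$ be sufficiently small, and put $\eta=\varepsilon^{1/(3\ell+3)}$. Suppose that nonnegative weights satisfy*
$$\sum_CX_p(C)\le1,\quad\sum_pX_p(r)\le\lambda,\quad X_p(r)\le\varepsilon,\quad\sum_pX_p(r,r')\le\varepsilon.\tag{4}$$
*One can efficiently give each paper at most one panel, with reviewer loads at most $\lambda$, so that*
$$(1-O(\eta))X_p(C)\le\Pr[p\text{ gets }C]\le X_p(C)$$
*and, for $p\ne p'$,*
$$\Pr[p\text{ gets }C,\ p'\text{ gets }C']\le X_p(C)X_{p'}(C').$$

We may assume that $\phi$ is small. Put
$$\delta=\phi^{1/(4T\ell)},\qquad\kappa=\delta^{-2T\ell}\phi=\phi^{1/2},\qquad\varepsilon=\phi^{1/4}.$$

**The policy.** Let $w_{rt}=\sum_px_{pt}(r)$. Choose probabilities $\sigma_{rt}\ge(1-T\delta)w_{rt}/\lambda+\delta$ that sum to $1$ over $t$. Draw a weighted random split with these probabilities, and let $\xi_{rt}$ be its indicators. Define
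$$W_t(C)=\prod_{r\in C}\xi_{rt}/\sigma_{rt}.$$
This weight has mean $1$ and is at most $\delta^{-\ell}$.

All papers start *active*. In stage $t$, an active paper with history $H$ requests the weights $X_p(C)=\pi_{pt}(C\mid H)W_t(C)$. An inactive paper has $X_p=0$. Note that $X_p(r)\le\kappa\le\varepsilon$.

Trim the requests to satisfy (4), and apply Lemma 4. A paper that gets no panel becomes inactive and quits. At the end, active papers take the decisions of their plans. Below, $X$ denotes the requests before trimming.

**Comparison with independent runs.** Run the plans without load constraints, independently of each other and of $\xi$. The *weight* of a run is the product of $W_s(C_s)$ over its panels so far.

Lemma 4 and induction on the stages give the following comparison. Given $\xi$, consider the event that one paper, or two distinct papers, remain active along specified trajectories. Its probability is at most the probability of those trajectories in the independent runs, multiplied by their weights.

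The mean weight of a fixed trajectory is $1$ if no reviewer repeats in it, and $0$ otherwise. Hence the law of each paper's trajectory, restricted to staying active, is dominated by its law under the plan. Likewise, $\mathbb EX_p(C)\le x_{pt}(C)$.

Let $e_t$ be the expected fraction of inactive papers at the start of stage $t$. By this domination, the value lost is at most $e_{T+1}$. We now bound the weight trimmed in stage $t$.

**Excess at papers.** For a fixed history, $\sum_C\pi_{pt}(C\mid H)W_t(C)$ has mean $1$. Its variance is at most $\delta^{-2\ell}\ell\phi$, because disjoint panels have independent weights and intersecting pairs of panels have total probability at most $\ell\phi$. Earlier stages contribute a weight of at most $\delta^{-(T-1)\ell}$. The comparison therefore gives
$$\mathbb E\Big[\mathbf 1[p\text{ active}]\Big(\sum_CX_p(C)-1\Big)^2\Big]\le\ell\kappa .$$
So the total expected excess at papers is $O(\varepsilon n)$, and
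$$\mathbb E\sum_{p,C}X_p(C)\ge(1-e_t-O(\varepsilon))n.\tag{5}$$

**Excess at reviewers.** Let $d_r=\sum_pX_p(r)$. From (5) and $\mathbb EX_p(C)\le x_{pt}(C)$, we get $\mathbb Ed_r\le w_{rt}$ and
$$\sum_r(w_{rt}-\mathbb Ed_r)=O((e_t+\varepsilon)n).\tag{6}$$

We claim that $\mathbb Ed_r^2\le w_{rt}^2/\sigma_{rt}+O(\kappa)$. The diagonal terms total at most $\kappa w_{rt}$. For the other terms, consider two independent runs through stage $t$ whose stage-$t$ panels both contain $r$.

If they share no other reviewer, the mean product of their weights is at most $1/\sigma_{rt}$. Such runs contribute at most $w_{rt}^2/\sigma_{rt}$.

Otherwise the product is at most $\delta^{-2T\ell}$. For each $r'\ne r$,
$$\sum_{p'}\Pr[\text{the run of }p'\text{ uses }r\text{ in stage }t\text{ and }r'\text{ in some stage }s\le t]\le2\lambda\phi .$$
Here the case $s=t$ uses the third bound in (2), and the case $s<t$ uses the first two. A run contains at most $T\ell$ reviewers. So these runs contribute at most $\delta^{-2T\ell}w_{rt}\cdot T\ell\cdot2\lambda\phi=O(\kappa)$, which proves the claim.

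Put $g_r=\xi_{rt}w_{rt}/\sigma_{rt}\le\lambda+O(\delta)$. Since $d_r=0$ whenever $\xi_{rt}=0$, the claim gives
$$\mathbb E(d_r-g_r)^2\le\frac{2w_{rt}}{\sigma_{rt}}(w_{rt}-\mathbb Ed_r)+O(\kappa).$$
By (6) and Cauchy–Schwarz,
$$\sum_r\mathbb E(d_r-\lambda)^+=O\big((\delta+\sqrt{e_t+\varepsilon}\,)n\big).$$

**Excess at pairs of reviewers.** Let $d_{rr'}=\sum_pX_p(r,r')$ and $y_{rr'}=\sum_px_{pt}(r,r')\le\lambda\phi$. The comparison gives
$$\mathbb Ed_{rr'}^2\le\kappa y_{rr'}+\delta^{-2T\ell}y_{rr'}^2=O(\kappa y_{rr'}).$$
The excess is at most $d_{rr'}^2/\varepsilon$, and $\sum_{r\ne r'}y_{rr'}\le\ell^2n$. So the total expected excess is $O(\varepsilon n)$.

**Total.** Combining these bounds with (5) and Lemma 4 gives
$$e_{t+1}=O(\sqrt{e_t}+\delta+\eta).$$
Since $e_1=0$ and $T$ is fixed, $e_{T+1}=O(\phi^{c'})$ for some $c'>0$. ∎

#### A.5.3 Proof of Lemma 4

Replace each reviewer by $\lambda$ copies, and divide $X_p(C)$ equally among the $\lambda^{|C|}$ choices of copies. This reduces the lemma to the case $\lambda=1$. Number the papers $i=1,\dots,n$, and put
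$$x_i=(1-3\eta)X_i,\qquad\zeta=\eta^{-2\ell}\varepsilon=\eta^{\ell+3}.$$

**The procedure.** Each reviewer has a weight $Z_r$, initially $1$. Let $Z_C=\prod_{r\in C}Z_r$. A superscript $i$ denotes the value after paper $i$. Call $r$ *frozen* if $Z_r>1/(2\eta)$.

For paper $i$, compute $M_i=\sum_Cx_i(C)Z_C^{i-1}$. If $M_i>1$, skip the paper. Otherwise choose at most one panel, giving probability $x_i(C)Z_C^{i-1}$ to each $C$ with no frozen member. Let $h_r$ be the conditional probability that this step uses $r$. Set $Z_r$ to $0$ if $r$ is used, and divide it by $1-h_r$ otherwise.

No reviewer is used twice. Inductively $Z_r\le1/\eta$, because $h_r\le\eta^{-\ell}x_i(r)\le1/(4\ell)$ and $h_r=0$ for frozen $r$.

**Products of weights.** We claim that, for at most $2\ell$ distinct reviewers and any deterministic times $i_r$,
$$\mathbb E\prod_rZ_r^{i_r}=1+O(\zeta).\tag{7}$$
Follow the product $\prod_rZ_r^{\min(i,i_r)}$ as $i$ increases. Step $i$ multiplies it, in conditional expectation, by
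$$\frac{1-h_A}{\prod_{r\in A}(1-h_r)},$$
where $A=\{r:i_r\ge i\}$ and $h_A$ is the conditional probability of using some member of $A$.

Let $h_{rr'}\le\eta^{-\ell}x_i(r,r')$ be the conditional probability of using both $r$ and $r'$. By the Bonferroni inequalities, the numerator and denominator each exceed $1-\sum_{r\in A}h_r\ge1/2$ by an amount between $0$ and $\sum_{r<r'}(h_{rr'}+h_rh_{r'})$. So the ratio differs from $1$ by at most
$$2\eta^{-2\ell}\sum_{r<r'}\big(x_i(r,r')+x_i(r)x_i(r')\big).$$
These bounds are deterministic, and by (4) their sum over $i$ is $O(\zeta)$. This proves (7). The same argument shows that, for $j\ge i$, the expectation of $Z_C^j$ given the first $i$ steps is $(1+O(\zeta))Z_C^i$.

**Skips and freezes are rare.** Expand the square of
$$M_i-\sum_Cx_i(C)=\sum_Cx_i(C)(Z_C^{i-1}-1).$$
By (7), disjoint pairs of panels contribute $O(\zeta)$ in expectation. Intersecting pairs have total weight at most $\ell\varepsilon$, so they contribute at most $\ell\varepsilon\eta^{-2\ell}=O(\zeta)$. Chebyshev's inequality gives $\Pr[M_i>1]=O(\zeta/\eta^2)$.

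Now let
$$Y_r=\sum_i\sum_{C\ni r}x_i(C)Z_{C\setminus r}^{i-1}.$$
By the last bound in (4), pairs of terms that share a reviewer other than $r$ have total weight at most $\ell\varepsilon$. Since $\sum_ix_i(r)\le1-3\eta$, the same expansion gives $\Pr[Y_r>1-2\eta]=O(\zeta/\eta^2)$.

While $r$ remains unused, step $i$ decreases $1/Z_r$ by
$$h_r/Z_r^{i-1}\le\sum_{C\ni r}x_i(C)Z_{C\setminus r}^{i-1}.$$
Thus $r$ can freeze only if $Y_r>1-2\eta$.

**Selection probabilities.** The probability that $i$ gets $C$ equals $x_i(C)$ times the expectation of $Z_C^{i-1}$ on the event that $i$ is not skipped and $C$ has no frozen member. That expectation is at most $1+O(\zeta)$, and it is at least
$$1-O(\zeta)-\eta^{-\ell}O(\zeta/\eta^2)=1-O(\eta).$$

Finally, let $i<j$. If $C$ and $C'$ intersect, they cannot both be chosen. Otherwise,
$$
\begin{aligned}
\Pr[i\text{ gets }C,\ j\text{ gets }C']
&\le x_j(C')\,\mathbb E\big[\mathbf 1[i\text{ gets }C]\,Z_{C'}^{j-1}\big]\\
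&\le(1+O(\zeta))\,x_j(C')\,\mathbb E\big[\mathbf 1[i\text{ gets }C]\,Z_{C'}^{i-1}\big]\\
&\le(1+O(\zeta))\,x_i(C)x_j(C').
\end{aligned}
$$
The second line uses the conditional form of (7), together with $Z_{C'}^i\le(1+O(\zeta))Z_{C'}^{i-1}$. The third applies (7) to $C\cup C'$.

Since $\zeta=o(\eta)$, the factor $1-3\eta$ in the definition of $x_i$ absorbs the factors $1+O(\zeta)$ in both upper bounds. ∎
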